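\documentclass{article}
\usepackage{amsmath,amsthm,amsfonts,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\nnz}{\mathrm{nnz}}
\newcommand{\Otil}{\tilde{O}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\title{Pass Lower Bounds for Sparse $p$-Norm Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
For $A\in\Rbb^{n\times d}$ and fixed $1<p\le2$, the problem
$\min_{Cx=v}\norm{Ax-b}_p$ can be solved to high accuracy by sweeping a few
times over the rows of $A$ and keeping a small sample, which inherits their
sparsity. We prove limits on extending this approach to other values of $p$,
even for very sparse matrices. They hold for every randomized algorithm that
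makes $r$ passes over the rows, in worst-case order, with $S$ bits of memory.

For $p\in\{1,\infty\}$, accuracy $1/\mathrm{poly}(d)$ and every fixed
$k\ge2$, we show that $S=\tilde\Omega(d^k/r^{k^2+5})$, where $A$ is a $0/1$
matrix with at most $k$ nonzeros per row and $C$ is a fixed matrix with at
most three. One pass and $\Otil(d^k)$ bits suffice for these instances, so any
polynomial saving in memory costs polynomially many passes. For $k\ge3$ the
constraints can be removed by allowing entries of polynomial size. For fixed
$p>2$, one linear constraint and $2\le k\le\sqrt{d/r}/10$ nonzeros per row, a
factor $2$ approximation already needs $S=\Omega_p(dk^{p-2}/r^{p+4})$. With
one constraint and six nonzeros per row, either $r$ or $S/d$ must grow
exponentially in $\min\{p,\sqrt{\log d}\}$.
\end{abstract}

\section{Introduction}

We study $p$-norm regression in the form
\begin{equation}\label{eq:problem}
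\min_{Cx=v}\norm{Ax-b}_p,\qquad A\in\Rbb^{n\times d},
\end{equation}
where $C$ has at most $d$ rows. Without constraints this is the usual
regression problem. With $b=0$ and one constraint $c^\top x=1$, it is dual to
$\min_{A^\top y=c}\norm{y}_{p/(p-1)}$. The endpoints $p=1$ and $p=\infty$ are
forms of linear programming.

Ghadiri, Peng and Vempala~\cite{GPV} gave the first high-accuracy input
sparsity algorithm for \eqref{eq:problem} covering every fixed $1<p\le2$. It
runs the iterative refinement of~\cite{AKPS} and replaces each residual
problem by one on a sample of the rows. They prefer sampling to sketching
because a sample of sparse rows is itself sparse. They also expect their tools
to be of use for sparse linear programs.

An algorithm of this kind touches $A$ by sweeping over its rows, to compute
gradients and sampling probabilities. What it carries from one sweep to the
next is essentially the sample. This suggests two questions. (1) If the rows
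are sparse enough, do few sweeps and a small sample also suffice for $p=1$ and
$p=\infty$? (2) For $p>2$, does sparsity remove the need for samples of about
$d^{p/2}$ rows?

We study these questions for all algorithms that make few sweeps with limited
memory, whatever they choose to store. We show the following.
\begin{enumerate}
\item The answer to the first question is no. For $0/1$ matrices with $k$
nonzeros per row, an algorithm needs either polynomially many sweeps or almost
enough memory to tabulate every possible row.
\item For fixed $p>2$ and polylogarithmically many sweeps, the memory must
grow at least like $dk^{p-2}$, up to logarithmic factors. This reaches
$d^{p/2}$ when $k$ is about $\sqrt d$. Even for constant $k$, the dependence
on $p$ cannot be polynomial.
\end{enumerate}

\subsection{Results}

An \emph{$(r,S)$-algorithm} reads the rows $(a_j,b_j)$ in a fixed worst-case
order $r\ge1$ times and keeps $S\ge1$ bits between rows. It knows $C$ and $v$
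for free. It has \emph{accuracy $\epsilon$} if, with probability at least
$2/3$, it outputs a feasible $x$ whose objective value in \eqref{eq:problem}
is at most $1+\epsilon$ times the optimum. A matrix is \emph{$k$-sparse} if
each row has at most $k$ nonzeros. Table~\ref{tab} summarizes our bounds.

\begin{table}[htb]
\centering
\begin{tabular}{llll}
\toprule
Range of $p$ & Nonzeros per row & Accuracy & Lower bound on $S$\\
\midrule
$1\le p\le1+1/(c_kd^{k+2})$ & fixed $k\ge2$ & $1/(c_kd^{k+2})$
 & $\tilde\Omega_k(d^k/r^{k^2+5})$\\
$c_kr\log d\le p\le\infty$ & fixed $k\ge2$ & $1/(c_kr)$
 & $\tilde\Omega_k(d^k/r^{k^2+5})$\\
fixed $p>2$ & $2\le k\le\sqrt{d/r}/10$ & $1$ & $\Omega_p(dk^{p-2}/r^{p+4})$\\
$p\ge q\ge2$, $d\ge(2000r)^{3q}$ & $6$ & $1$ & $\Omega(2^{q/2}d/r^4)$\\
\bottomrule
\end{tabular}
\caption{Memory needed to solve \eqref{eq:problem} in $r$ passes. The constant
$c_k$ depends only on $k$.}
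\label{tab}
\end{table}

We start from the range in which sampling succeeds.

\begin{theorem}[Input sparsity $p$-norm regression,
Ghadiri--Peng--Vempala~\cite{GPV}]\label{thm:gpv}
For $1<p\le2$, problem \eqref{eq:problem} can be solved to high accuracy in
time $\Otil_p(\nnz(A)+d^4)$, through $\Otil_p(1)$ subproblems on $\Otil(d^3)$
sampled rows each.
\end{theorem}

For the unconstrained problem, Jambulapati, Lee, Liu and Sidford~\cite{JLLS}
reduced the sample to $\Otil_p(d)$ rows. For a $k$-sparse matrix this is
$\Otil_p(dk)$ numbers. Our main theorem shows that nothing similar holds at
the endpoints.

\begin{theorem}[Sparse regression near $p=1$ and $p=\infty$]\label{thm:main}
For every integer $k\ge2$ there is a constant $c_k$ with the following
property. Suppose that either
\begin{enumerate}
\item[(a)] $c_kr\log d\le p\le\infty$ and $\epsilon\le1/(c_kr)$, or
\item[(b)] $1\le p\le1+1/(c_kd^{k+2})$ and $\epsilon\le1/(c_kd^{k+2})$.
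\end{enumerate}
Then every $(r,S)$-algorithm with accuracy $\epsilon$ for \eqref{eq:problem}
has
\[
S=\Omega_k\left(\frac{d^k}{r^{k^2+5}\log^{k^2}d}\right).
\]
This holds even if $A$ is a $k$-sparse $0/1$ matrix with $O(d^k)$ rows, the
entries of $b$ are multiples of $1/2$ of magnitude at most $k+2$, and $C$ is a
fixed $3$-sparse matrix with entries in $\{0,\pm1,2\}$. For $k\ge3$ it also
holds with no constraints, for $k$-sparse integer matrices $A$ whose entries
and condition number are $d^{O(k)}$.
\end{theorem}

The exponent of $d$ is optimal for these instances. They have $O_k(d^k)$
possible rows, so one pass with $O_k(d^k\log d)$ bits can count the
occurrences of each. For $k=2$, the part of $A$ that varies is the incidence
matrix of a bipartite graph.

Now fix $\gamma>0$ and suppose $S\le d^{k-\gamma}$. Then high-accuracy
regression for $p\in\{1,\infty\}$ takes $d^{\gamma/(k^2+5)-o(1)}$ passes. For
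example, with three nonzeros per row it takes $\tilde\Omega(d^{1/7})$ passes
if the memory holds $\Otil(d)$ rows, and $\tilde\Omega(d^{1/14})$ passes if it
holds a dense $d\times d$ matrix. By (b), the number of passes cannot be
subpolynomial in both $d$ and $1/(p-1)$. By (a), it is $\Omega_k(1/\epsilon)$
for $p=\infty$ as long as $1/\epsilon$ is at most a small power of $d$.

The closest earlier result concerns graphs.

\begin{theorem}[Weighted minimum cut, Assadi--Chen--Khanna~\cite{ACK}]
Computing the exact minimum $s$-$t$ cut of a weighted $d$-vertex graph in $r$
passes needs $\Omega(d^2/r^5)$ bits.
\end{theorem}

The weights in that reduction are exponential in $r$, so at accuracy
$1/\mathrm{poly}(d)$ it yields only logarithmically many passes. The technique
was sharpened in~\cite{AGLMM} and applied to cores and degeneracy. To our
knowledge, the published bounds that apply to $O(1)$-sparse linear programs at
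polynomial accuracy stop at $O(\log d)$ passes. They include those for
reachability and matching~\cite{GO,CKPSSY} and for low-dimensional
programs~\cite{AKZ}. On the algorithmic side, well-rounded linear programs can
be solved to high accuracy in $\Otil(\sqrt d)$ passes with $\Otil(d^2)$
words~\cite{LSZZZ}. Box-simplex games whose rows have bounded $1$-norm can be
solved to additive error $\epsilon$ in $\Otil(1/\epsilon)$ passes with $O(d)$
words~\cite{AJJST}.

We next turn to fixed $p>2$. The known algorithms either pay a term
$d^{p/2+1}$~\cite{BCLL} or make polynomially many sweeps~\cite{GPV,JLS}. For
dense matrices, a summary that estimates $\norm{Ax}_p$ within a constant
factor needs $\tilde\Omega(d^{p/2})$ bits~\cite{LWW}. That leaves open what
sparsity and repeated sweeps can achieve together.

\begin{theorem}[Sparse regression for fixed $p>2$]\label{thm:fixed}
Let $2<p<\infty$ and let $k$ be an integer with $2\le k\le\sqrt{d/r}/10$.
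Every $(r,S)$-algorithm that solves $\min_{c^\top x=1}\norm{Ax}_p$ within a
factor $2$ for $k$-sparse $\{0,\pm1\}$ matrices has
$S=\Omega_p(dk^{p-2}/r^{p+4})$.
\end{theorem}

Thus, for fixed $p>3$ and $k=d^\delta$ with fixed $0<\delta<1/2$, a memory of
$\Otil(d)$ rows forces polynomially many passes. Our last result concerns the
dependence on $p$ hidden by the notation $\Otil_p$.

\begin{theorem}[Exponential dependence on $p$]\label{thm:exp}
Let $2\le q\le p\le\infty$ and $d\ge(2000r)^{3q}$. Every $(r,S)$-algorithm
that solves $\min_{c^\top x=1}\norm{Ax}_p$ within a factor $2$ for $6$-sparse
$\{0,\pm1\}$ matrices has $S=\Omega(2^{q/2}d/r^4)$, with an absolute implied
constant. In particular, for large $d$ and $q=\min\{p,\sqrt{\log d}\}$, we
have $\max\{r,S/d\}=\Omega(2^{q/10})$.
\end{theorem}

\paragraph{Discussion of results.}
The new results are Theorems~\ref{thm:main}, \ref{thm:fixed}
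and~\ref{thm:exp}. They are unconditional, but they bound passes and memory.
They do not exclude a running time of $\nnz(A)+\mathrm{poly}(d)$ with random
access to $A$. We do not claim that the exponents of $r$ are optimal, or that
the last two theorems are tight. The case $k=2$ of Theorem~\ref{thm:main}
needs its side constraints, so it gives no bound for matching or minimum cut.
The main new idea is the linear system behind Theorem~\ref{thm:main}. It
follows a long chain of hidden pointers with only additive growth of error,
and the pointers can take many more values than there are variables.

\section{Technical Overview}

All our instances contain a planted path. Its steps appear in the stream in
reverse order, so that a pass can uncover only a few more of them. This is the
pointer chasing paradigm~\cite{NW}. The difficulty is to express it with
sparse rows and moderate precision.

\subsection{The endpoints}

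A sparse matrix that simply lists one pointer per variable fits in $\Otil(d)$
bits. Assadi, Chen and Khanna~\cite{ACK} avoid this by hiding each pointer as
the common element of two sets. The natural linear encoding of an
intersection, $z\ge x+y-1$, doubles the error at every step. It therefore
needs exponential precision.

We hide each pointer as the common element of $s$ sets, where $s$ is larger
than the length $R$ of the path. Every other element lies in at most one of
the sets, as in multiparty set disjointness~\cite{AMS,BJKS}. The system never
computes the intersection. It has $s$ \emph{tracks}, and in track $i$ each
element of the $i$th set is an inequality that pushes a unit token one step
forward. False elements would push the token to wrong places. We let them be
switched off by \emph{excuse} variables, but each symbol may be excused in
only $D=O(\log d)$ tracks. That is enough to disable all false elements. The
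planted path lies in all $s$ tracks, and its total excuse is only $O(RD)$.
Summing its rows gives a contradiction with coefficients of polynomial size.

So far a step has at most $d^2$ possible rows. To reach $d^k$, we let a step
be a window of $k$ consecutive symbols. There are now too many positions to
give each a token variable, so each track stores the token at a hash of its
position. Collisions make further wrong rows act on the token. We hash symbol
by symbol with a Reed--Solomon code, so that a wrong symbol collides with the
right one in fewer than $D$ tracks. The same excuses then handle the
collisions too. A row needs one variable for each symbol of its window, which
gives $k$ nonzeros.

\subsection{Fixed $p>2$}

Here all residuals add up, so we need a different encoding. We use many sparse
vectors $u_g$, each with a test vector on which it equals $1$ while the others
have small total $p$-norm. A pointer from $g$ to $g'$ becomes the row
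$u_{g'}^\top x_t-u_g^\top x_{t-1}$. Along the path these rows form the chain
of differences familiar from oracle lower bounds~\cite{NY}. Random sparse
vectors, a sparse version of the nearly orthogonal vectors of~\cite{LWW}, give
Theorem~\ref{thm:fixed}. Edges of a $3$-uniform hypergraph of large girth give
Theorem~\ref{thm:exp}, because there a test vector can decay geometrically
while vanishing on all nearby edges but one.

\section{Preliminaries}

Logarithms, entropy $H$ and mutual information $I$ are in base $2$. We write
$\TV$ for total variation distance. The next state of an algorithm may be any
function of its current state, the current row, the position in the stream,
the pass number and a free random string. Its output is any function of the
final state and the random string. By averaging, we may fix the random string
once an input distribution is chosen.

Our streams consist of \emph{layers}, each divided into \emph{segments}. The
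input of a layer has a null distribution $\nu$ and planted distributions
$\nu_\omega$ indexed by a set $\Omega$. We use two types.

\begin{definition}
A \emph{set layer} has $s$ segments, where $s\ge2$ is a power of two. The rows
of segment $i$ are determined by a set $X_i\subseteq\Omega$. Under $\nu$, each
element of $\Omega$ independently picks a uniformly random owner $i$ and joins
$X_i$ with probability $1/2$. Under $\nu_\omega$ we draw from $\nu$ and then
add $\omega$ to all $s$ sets.

A \emph{permutation layer} has one segment, determined by a permutation $f$ of
$[M]$. Here $\Omega=[M]^2$, the distribution $\nu$ is uniform, and
$\nu_{(g,g')}$ is uniform subject to $f(g)=g'$.
\end{definition}

\begin{definition}
A \emph{planted stream} has $R$ layers of one type, partitioned into groups
$G_1,\dots,G_\rho$, and a random \emph{secret}
$\sigma=(\omega_1,\dots,\omega_R)\in\Omega^R$. For each $j\ge2$ and $t\in
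G_j$, we require $\omega_t$ to be uniform and independent of the tuple
$(\omega_{t'}:t'\in G_1\cup\dots\cup G_{j-2})$. The distribution $\Dc_j$ draws
$\sigma$ and then draws the layers independently, from $\nu_{\omega_t}$ for
$t\in G_1\cup\dots\cup G_j$ and from $\nu$ otherwise. The stream lists the
groups in the order $G_\rho,\dots,G_1$, followed by some fixed rows. All
segments have fixed lengths.
\end{definition}

The following tool is proved in Section~\ref{sec:hiding}.

\begin{theorem}[The last group is hidden]\label{thm:hiding}
Let a deterministic algorithm with $S$ bits make at most $\rho-1$ passes over
a planted stream. The joint laws of the secret and the final state under
$\Dc_\rho$ and $\Dc_{\rho-1}$ are at total variation distance at most $R\eta$,
where
\[
\eta=4s\sqrt{\rho S/|\Omega|}\ \text{ for set layers},\qquad
\eta=\sqrt{\rho S/M}\ \text{ for permutation layers}.
\]
\end{theorem}

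Its proof uses two standard facts about the squared Hellinger distance
$h^2(P,Q)=1-\sum_\pi\sqrt{P(\pi)Q(\pi)}$, and an inequality for permanents.

\begin{lemma}[see \cite{BJKS}]\label{lem:hell}
We have $\TV(P,Q)\le\sqrt2\,h(P,Q)$. If $\beta$ is a uniform bit and $\Pi$ has
law $P$ or $Q$ according to $\beta$, then $I(\beta;\Pi)\ge h^2(P,Q)$.
\end{lemma}

\begin{lemma}[Carlen--Lieb--Loss~\cite{CLL}]\label{lem:cll}
For a uniformly random permutation $f$ of $[M]$ and functions
$\psi_g:[M]\to\Rbb_{\ge0}$,
\[
\E\prod_{g\in[M]}\psi_g(f(g))\le
\prod_{g\in[M]}\Big(\frac1M\sum_{g'\in[M]}\psi_g(g')^2\Big)^{1/2}.
\]
\end{lemma}

\section{Sparse Regression near $p=1$ and $p=\infty$}

In this section we prove Theorem~\ref{thm:main}. We build a sparse linear
system that is far from feasible under $\Dc_\rho$ and feasible under
$\Dc_{\rho-1}$. We then turn it into a regression problem.

\subsection{Tracks and excuses}

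Put $K=k-1$, $\rho=r+2$, $R=K\rho$ and $D=\lceil\log d\rceil$. Let $s$ be the
power of two with $4kRD\le s<8kRD$, and let
\[
N=\left\lfloor\frac{d}{8Rs^K}\right\rfloor.
\]
If $N=0$, then $d^k=O_k(r^{k^2}\log^{k^2}d)$ and the theorem is trivial. So
assume $N\ge1$. Then $d\ge8Rs$ and $N\ge d/(16Rs^K)$.

Index the tracks by the field $\mathbb F$ with $s$ elements. Since $N\le s^D$,
we can assign distinct polynomials over $\mathbb F$ of degree less than $D$ to
the symbols $g\in[N]$. Let $\phi_i(g)$ be the value of the polynomial of $g$
at $i\in\mathbb F$. Then
\begin{equation}\label{eq:code}
|\{i:\phi_i(g)=\phi_i(g')\}|\le D-1\qquad\text{for }g\ne g'.
\end{equation}
We apply $\phi_i$ to tuples entrywise, and write $\Sigma_i=\phi_i([N])$.

\paragraph{The secret.}
Let $g_t=1$ for $1-K\le t\le0$, and let $g_1,\dots,g_R$ be independent and
uniform in $[N]$. We use $R$ set layers with $\Omega=[N]^k$ and
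$\omega_t=(g_{t-K},\dots,g_t)$. The sets of layer $t$ are denoted $X_{t,i}$
for $i\in\mathbb F$. Let $G_j=\{K(j-1)+1,\dots,Kj\}$. For $j\ge2$, the windows
of $G_j$ involve only symbols with index greater than $K(j-2)$, and those of
$G_1,\dots,G_{j-2}$ involve none of these. So this is a valid secret.

\paragraph{The variables.}
Each track $i$ has
\begin{itemize}
\item tokens $\tau_{t,i}(c)$ for $0\le t\le R$ and $c\in\Sigma_i^K$;
\item excuses $e_{t,i}(g)$ for $1-K\le t\le R$ and $g\in[N]$;
\item variables $y_{t,i}(g,c)$ and $z_{t,i}(c,g)$ for $1\le t\le R$, $g\in[N]$
and $c\in\Sigma_i^{K-1}$.
\end{itemize}
For each pair $(t,g)$ we also take a complete binary tree whose leaves are the
$s$ excuses $e_{t,i}(g)$, with a new variable at each internal node.

As $|\Sigma_i|\le\min\{s,N\}$, there are at most $2Rs^KN$ tokens. There are at
most $2Rs^KN$ variables $y$ and $z$, and at most $4RsN$ excuses and internal
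nodes. The total is at most $d$. We add unused variables to obtain a vector
$x\in\Rbb^d$.

\paragraph{The constraints.}
The system $Cx=v$ consists of the following $3$-sparse equations. There are at
most $d$ of them, and they do not depend on the secret or the sets.
\begin{enumerate}
\item[(C1)] $\tau_{0,i}(\phi_i(1,\dots,1))=1$, and $\tau_{R,i}(c)=0$ for all
$c$.
\item[(C2)] In each tree, twice an internal node equals the sum of its two
children, and the root equals $D/s$.
\item[(C3)] $y_{t,i}(g,c)=1-\tau_{t-1,i}(\phi_i(g),c)+e_{t-K,i}(g)$ and
$z_{t,i}(c,g)=\tau_{t,i}(c,\phi_i(g))+e_{t,i}(g)$.
\end{enumerate}
The purpose of (C2) is to impose the budget $\sum_ie_{t,i}(g)=D$.

\paragraph{The rows.}
For a window $w=(w_0,\dots,w_K)\in[N]^k$, let $c=\phi_i(w_1,\dots,w_{K-1})$
and define a $0/1$ vector $a_{t,i,w}$ with exactly $k$ ones by
\[
a_{t,i,w}^\top x=y_{t,i}(w_0,c)+\sum_{l=1}^{K-1}e_{t-K+l,i}(w_l)
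+z_{t,i}(c,w_K).
\]
When (C3) holds,
\begin{equation}\label{eq:row}
a_{t,i,w}^\top x-1=\tau_{t,i}\big(\phi_i(w_1,\dots,w_K)\big)
-\tau_{t-1,i}\big(\phi_i(w_0,\dots,w_{K-1})\big)
+\sum_{l=0}^{K}e_{t-K+l,i}(w_l).
\end{equation}

Let $W=(k+1)/2$. A \emph{slab} $(a,\mu)$ is the condition
$|a^\top x-\mu|\le W$, and its \emph{violation} at $x$ is
$\max\{0,|a^\top x-\mu|-W\}$. Segment $i$ of layer $t$ has one slot for each
window $w$. If $w\in X_{t,i}$, the slot holds the slab $(a_{t,i,w},(k+3)/2)$,
which says
\[
1\le a_{t,i,w}^\top x\le k+2.
\]
Otherwise the slot is empty. The fixed part of the stream holds the $d$ slabs
$|x_j-1|\le W$. The number of slots is $n=RsN^k+d\le2d^k$.

\subsection{Feasibility in the two cases}

Call $x$ \emph{good} if $\norm{Cx-v}_\infty\le1/(kd)$ and every slab in the
stream has violation less than $1/(2R)$.

\begin{lemma}\label{lem:no}
Under $\Dc_\rho$, no point is good.
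\end{lemma}

\begin{proof}
Suppose that $\norm{Cx-v}_\infty\le\zeta:=1/(kd)$. Then \eqref{eq:row} holds
up to an error of $2\zeta$. By (C2), for all $t$ and $g$,
\[
\frac1s\sum_ie_{t,i}(g)\le\frac Ds+\zeta(1+\log s)\le\frac Ds+\zeta s.
\]
Every layer is planted, so $\omega_t\in X_{t,i}$ for all $t$ and $i$. Sum
\eqref{eq:row} with $w=\omega_t$ over $t$. The last $K$ entries of $\omega_t$
are the first $K$ entries of $\omega_{t+1}$, so the tokens telescope. By (C1)
they contribute at most $-1+2\zeta$. Averaging over the tracks gives
\[
\frac1s\sum_i\sum_{t=1}^R\big(a_{t,i,\omega_t}^\top x-1\big)
\le-1+4R\zeta+\frac{kRD}{s}+kRs\zeta
\le-1+\frac18+\frac14+\frac18=-\frac12,
\]
where we used $d\ge8Rs$ and $s\ge4kRD$. Hence one of these rows has
$a_{t,i,\omega_t}^\top x\le1-1/(2R)$.
\end{proof}

\begin{lemma}\label{lem:yes}
Under $\Dc_{\rho-1}$, some point $x^*$ satisfies $Cx^*=v$ and all slabs in the
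stream.
\end{lemma}

\begin{proof}
The planted layers are $1,\dots,T$, where $T=R-K<R$. For $0\le t\le T$, let
$\tau_{t,i}$ be the indicator of $\phi_i(g_{t-K+1},\dots,g_t)$. For $t>T$, let
it be zero. This satisfies (C1).

For each $t$ and $g$, mark track $i$ if
\begin{enumerate}
\item[(i)] $t\le T$, $g\ne g_t$ and $\phi_i(g)=\phi_i(g_t)$; or
\item[(ii)] $1\le t\le T+1$, the window $(g_{t-K},\dots,g_{t-1},g)$ lies in
$X_{t,i}$, and either $t=T+1$ or $g\ne g_t$.
\end{enumerate}
Rule (i) marks at most $D-1$ tracks by \eqref{eq:code}. The window in rule
(ii) is not planted in layer $t$, so this rule marks at most one track. Mark
further tracks arbitrarily until exactly $D$ are marked. Set $e_{t,i}(g)=1$ on
marked tracks and $0$ on the others. Define the internal nodes and the
variables $y,z$ by (C2) and (C3), and set unused variables to zero. Then
$Cx^*=v$. All coordinates lie in $[0,2]$, so the fixed slabs hold.

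Let $w\in X_{t,i}$. By \eqref{eq:row}, $a_{t,i,w}^\top x^*$ is an integer
between $0$ and $k+2$. Suppose it is $0$. Then in \eqref{eq:row} the token at
time $t-1$ is $1$, the token at time $t$ is $0$, and all $k$ excuses are $0$.
The first fact gives $t\le T+1$ and $\phi_i(w_l)=\phi_i(g_{t-K+l})$ for $l<K$.
Rule (i) then forces $w_l=g_{t-K+l}$ for $l<K$. Rule (ii) now forces $t\le T$
and $w_K=g_t$. But then the token at time $t$ is $1$, a contradiction.
\end{proof}

\subsection{From feasibility to regression}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We define regression instances for which, under $\Dc_{\rho-1}$, every
$(1+\epsilon)$-approximate solution $x$ is good. Empty slots become zero rows
with right-hand side zero.

\textbf{Case (a).} Each slab $(a,\mu)$ becomes the row $a$ with right-hand
side $\mu$. For $c_k$ large enough, both $\epsilon$ and $(\ln n)/p$ are at
most $1/(16RW)$. Comparing with the point $x^*$ of Lemma~\ref{lem:yes},
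\[
\norm{Ax-b}_\infty\le\norm{Ax-b}_p\le(1+\epsilon)n^{1/p}W
\le e^{1/(8RW)}W\le W+\frac1{4R}.
\]
So $x$ is good.

\textbf{Case (b).} Each slab becomes two copies of the row $a$, with
right-hand sides $\mu-W$ and $\mu+W$. Their absolute residuals sum to $2W$
plus twice the violation. Let $n'\le n$ be the number of slabs and let $V$ be
their total violation at $x$. Recall that $R\le d$ and $n\le2d^k$. For $c_k$
large enough, both $\epsilon$ and $(p-1)\ln(2n)$ are therefore at most
$1/(16RWn)$. Since $\norm{Ax^*-b}_p\le\norm{Ax^*-b}_1=2Wn'$,
\[
2Wn'+2V=\norm{Ax-b}_1\le(2n)^{p-1}(1+\epsilon)\,2Wn'
\le\Big(1+\frac1{4RWn}\Big)2Wn'.
\]
Thus $V\le1/(4R)$, and $x$ is good.

\textbf{Removing the constraints.} For $k\ge3$, drop $Cx=v$ and append the
fixed rows $\Lambda C$ with right-hand side $\Lambda v$, where
$\Lambda=4Wn\cdot kd$. The value at $x^*$ is unchanged and is at most $2Wn$.
The estimates above still apply to the original rows. Moreover
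$\Lambda\norm{Cx-v}_\infty\le4Wn$, so $x$ is again good. The new matrix is
$k$-sparse and has integer entries of size $d^{O(k)}$. It contains the rows of
the identity, so its condition number is also $d^{O(k)}$.

\textbf{The memory bound.} Take an $(r,S)$-algorithm, and fix its random
string so that it succeeds with probability at least $2/3$ under
$\Dc_{\rho-1}$. Its final state determines its output $x$. One more pass and
one more bit suffice to test whether $x$ is good. This test makes
$r+1=\rho-1$ passes. It accepts with probability at least $2/3$ under
$\Dc_{\rho-1}$, and by Lemma~\ref{lem:no} it never accepts under $\Dc_\rho$.
Theorem~\ref{thm:hiding} gives $2/3\le4Rs\sqrt{\rho(S+1)/N^k}$. As
$\rho\le R$,
\[
2S\ge S+1\ge\frac{N^k}{36R^3s^2}
\ge\frac{d^k}{36\cdot16^k\,R^{k+3}\,s^{k^2-k+2}}.
\]
The theorem follows from $R=O_k(r)$ and $s=O_k(r\log d)$.
\end{proof}

\section{Sparse Regression for $p>2$}

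In this section we reduce Theorems~\ref{thm:fixed} and~\ref{thm:exp} to the
construction of certain families of sparse vectors, and then construct them.

\subsection{Isolated families}

\begin{definition}
Vectors $u_1,\dots,u_M\in\{0,1\}^m$ are \emph{$(p,\theta)$-isolated} if there
are $\xi_1,\dots,\xi_M\in\Rbb^m$ such that, for every $g$, we have
$u_g^\top\xi_g=1$ and $\norm{(u_{g'}^\top\xi_g)_{g'\ne g}}_p\le\theta$.
\end{definition}

Throughout this section,
\[
R=r+100,\qquad\theta=\frac1{8(R+1)},\qquad
m=\left\lfloor\frac d{R+1}\right\rfloor.
\]

\begin{lemma}\label{lem:chain}
Let $2\le p\le\infty$. Suppose there are $M$ vectors in $\{0,1\}^m$, each with
$j$ ones, that are $(p,\theta)$-isolated. Then every $(r,S)$-algorithm that
solves $\min_{c^\top x=1}\norm{Ax}_p$ within a factor $2$ for $2j$-sparse
$\{0,\pm1\}$ matrices has $S\ge M/(72R^3)$.
\end{lemma}

\begin{proof}
We may assume $M\ge2$. Discarding at most one vector, it suffices to prove
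$S\ge M/(36R^3)$ for even $M$. The variables are $x_0,\dots,x_R\in\Rbb^m$,
padded to dimension $d$, and the constraint is $u_1^\top x_0=1$. We use $R$
permutation layers, each forming its own group. Layer $t$, with permutation
$f_t$, has the rows
\[
u_{f_t(g)}^\top x_t-u_g^\top x_{t-1},\qquad g\in[M].
\]
The fixed rows are $u_g^\top x_R$ for $g\le M/2$. So $Ax$ consists of $R+1$
blocks. The secret is $\omega_t=(g_{t-1},g_t)$, where $g_0=1$ and
$g_1,\dots,g_R$ are independent and uniform in $[M]$.

Under $\Dc_R$ we have $f_t(g_{t-1})=g_t$ for all $t$. Let $x$ be a factor $2$
solution and put $\alpha_t=u_{g_t}^\top x_t$. Then $\alpha_0=1$, and each
$\alpha_t-\alpha_{t-1}$ is an entry of $Ax$.

\textbf{Case 1.} $g_R>M/2$. At the feasible point
$(\xi_{g_0},\dots,\xi_{g_R})$ the rows on the path vanish. Because each $f_t$
is a bijection, every block has $p$-norm at most $2\theta$. Hence
$\norm{Ax}_p\le4\theta(R+1)^{1/p}$. By H\"older's inequality,
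$|\alpha_{R-1}-1|\le4\theta(R+1)=1/2$.

\textbf{Case 2.} $g_R\le M/2$. At the feasible point whose $t$th part is
$(1-\frac t{R+1})\xi_{g_t}$, every block has $p$-norm at most
$\frac1{R+1}+2\theta=\frac5{4(R+1)}$. As $p\ge2$ and $R+1>100$,
\[
\norm{Ax}_p\le\tfrac52(R+1)^{1/p-1}<\tfrac14.
\]
Now $\alpha_R$ is also an entry of $Ax$, so
$|\alpha_{R-1}|\le|\alpha_R-\alpha_{R-1}|+|\alpha_R|<1/2$.

Consider the event that $\alpha_{R-1}\ge1/2$ holds if and only if $g_R>M/2$,
where $x$ is the output. It is determined by the secret and the final state.
For a suitable random string, it has probability at least $2/3$ under $\Dc_R$.
Under $\Dc_{R-1}$, the symbol $g_R$ is independent of the pair formed by the
input and $g_{R-1}$, so the event has probability $1/2$.
Theorem~\ref{thm:hiding} gives $1/6\le R\sqrt{RS/M}$.
\end{proof}

\subsection{Random sparse vectors}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
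Let $j=\lfloor k/2\rfloor$ and $\ell=\lfloor m/j\rfloor$. The assumption on
$k$ gives $j^2\le d/(400r)\le d/(R+1)$. So $\ell\ge j$ and $\ell\ge m/(2j)$.
Take $j$ disjoint blocks of $\ell$ coordinates, and form a random vector by
placing a one at a uniformly random position in each block.

The inner product $Z$ of two independent such vectors is binomial with mean
$j/\ell\le1$. Its $i$th factorial moment is at most $(j/\ell)^i\le j/\ell$.
Expanding $Z^{\lceil p\rceil}$ in falling factorials gives
$\E Z^p\le B_pj/\ell$ for a constant $B_p$.

Draw $2M$ independent vectors $u_g$, where
$M=\lfloor\theta^p\ell j^{p-1}/(4B_p)\rfloor$, and put $\xi_g=u_g/j$. For each
$g$,
\[
\E\sum_{g'\ne g}|u_{g'}^\top\xi_g|^p\le\frac{2MB_pj^{1-p}}{\ell}
\le\frac{\theta^p}2.
\]
By Markov's inequality, in some outcome this sum is at most $\theta^p$ for at
least $M$ indices $g$. Those vectors are $(p,\theta)$-isolated. By
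Lemma~\ref{lem:chain} and $S\ge1$,
\[
S=\Omega\left(\frac{M+1}{R^3}\right)
=\Omega_p\left(\frac{\theta^pmj^{p-2}}{R^3}\right)
=\Omega_p\left(\frac{dk^{p-2}}{r^{p+4}}\right).\qedhere
\]
\end{proof}

\subsection{Hypergraphs of large girth}

We measure paths and cycles in a hypergraph by their number of edges. Two
edges that share two vertices form a cycle of length $2$. The next lemma is a
greedy argument in the manner of Erd\H{o}s and Sachs~\cite{ES}.

\begin{lemma}\label{lem:girth}
Let $\Delta\ge1$ and $\ell\ge2$ be integers with $m\ge4(2\Delta)^\ell$. There
is a $3$-uniform hypergraph on $m$ vertices with degrees at most $\Delta$, no
cycle of length at most $\ell$, and at least $m\Delta/6$ edges.
\end{lemma}

\begin{proof}
Take a maximal hypergraph with the first two properties. No three vertices of
degree less than $\Delta$ are at pairwise distance at least $\ell$, since they
could be added as an edge. So all such vertices lie in two balls of radius
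$\ell-1$, each of size at most $(2\Delta)^\ell$. At least $m/2$ vertices
therefore have degree $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
Let $\Delta=\lfloor2^{q/2-1}\rfloor$, $L=\lceil2\log(1/\theta)\rceil$ and
$\ell=2L+2$. Then
\[
(2\Delta)^\ell\le2^{q(L+1)}\le(4/\theta^2)^q\le(2000r)^{2q}\le m/4,
\]
where the last step uses $d\ge(2000r)^{2q+2}$ and $R+1\le102r$. Let
$u_1,\dots,u_M$ be the indicators of the edges given by
Lemma~\ref{lem:girth}, so that $M\ge m2^{q/2}/24$.

Fix an edge $g$, and call the distance from a vertex to this edge its depth.
Let $\xi_g$ equal $\frac13(-\frac12)^i$ on vertices of depth $i\le L$, and
zero elsewhere. Then $u_g^\top\xi_g=1$.

Let $g'\ne g$ be an edge whose least depth is $i\le L$. If it had two vertices
of depth $i$, they would be joined by a walk of at most $2i+1$ edges avoiding
$g'$. This would give a cycle of length at most $\ell$. So $g'$ has one vertex
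of depth $i$ and two of depth $i+1$. For $i<L$ this means
$u_{g'}^\top\xi_g=0$. For $i=L$ we get $|u_{g'}^\top\xi_g|=2^{-L}/3$, and
there are at most $3\Delta(2\Delta)^L$ such edges. Therefore
\[
\sum_{g'\ne g}|u_{g'}^\top\xi_g|^q\le3^{1-q}\Delta\,(2\Delta)^L\,2^{-qL}
\le2^{-qL/2}\le\theta^q.
\]
The family is $(q,\theta)$-isolated, and hence $(p,\theta)$-isolated.
Lemma~\ref{lem:chain} gives $S=\Omega(2^{q/2}d/r^4)$.

For the last claim, suppose $r\le2^{q/10}$ and $q\le\sqrt{\log d}$. Then
$3q\log(2000r)\le33q+0.3q^2\le\log d$ for large $d$. So the bound applies and
gives $S/d=\Omega(2^{q/10})$.
\end{proof}

\section{Hiding a planted path}\label{sec:hiding}

It remains to prove Theorem~\ref{thm:hiding}. By adding idle passes we may
assume that the algorithm makes exactly $\rho-1$. Its \emph{transcript} $\Pi$
lists the states at the ends of all segments in all passes. For any prefix
$\pi$ of a transcript, the inputs producing $\pi$ form a product set over the
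segments. Indeed, each segment only has to map its recorded incoming states to
its recorded outgoing states.

We first treat a single layer. For set layers we use the information
complexity method of~\cite{BJKS}, with the optimal dependence on $s$ due to
Gronemeier~\cite{Gro} and Jayram~\cite{Jay}. Inequality \eqref{eq:jayram} is
Jayram's, and we include its short proof.

\begin{lemma}\label{lem:layer}
Fix the inputs of all layers but one. Let $Q$ and $Q_\omega$ be the laws of
$\Pi$ when that layer is drawn from $\nu$ and from $\nu_\omega$. Then
$\E_\omega\TV(Q,Q_\omega)\le\eta$ for uniform $\omega\in\Omega$.
\end{lemma}

\begin{proof}
The transcript is determined by the states at the ends of the segments of the
remaining layer. So $H(\Pi)\le s\rho S$ for a set layer, and
$H(\Pi)\le\rho S$ for a permutation layer.

\textbf{Set layers.} Under $\nu$, let $o$ be the vector of owners, and let
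$\beta_\omega$ be the bit saying whether $\omega$ joins the set of its owner.
These bits are independent given $o$, so
\begin{equation}\label{eq:info}
\sum_\omega I(\beta_\omega;\Pi\mid o)\le H(\Pi)\le s\rho S.
\end{equation}
Fix $\omega$ and the owners of all other elements. For a set $U$ of segments,
let $P_U$ be the law of $\Pi$ when exactly the segments in $U$ hold $\omega$.
Let $J$ be the conditional information $I(\beta_\omega;\Pi\mid o_\omega)$
under this fixing. By Lemma~\ref{lem:hell},
$\sum_ih^2(P_\emptyset,P_{\{i\}})\le sJ$.

Under $P_U$ the segments are independent. So $P_U(\pi)$ is a product over $i$
of factors depending only on $\pi$ and on whether $i\in U$. For disjoint
$U,V$ this gives $P_UP_V=P_\emptyset P_{U\cup V}$. The vectors
$\chi_U=(\sqrt{P_U}-\sqrt{P_\emptyset})/\sqrt2$ therefore satisfy
\[
\norm{\chi_U-\chi_V}_2=h(P_U,P_V)=h(P_\emptyset,P_{U\cup V})
=\norm{\chi_{U\cup V}}_2.
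\]
Consider a partition of the segments into an even number $j$ of parts. The sum
of $\norm{\chi_U-\chi_V}_2^2$ over unordered pairs of parts is at most
$j\sum_U\norm{\chi_U}_2^2$. A random perfect matching contains each pair with
probability $1/(j-1)$. So the parts can be merged in pairs while multiplying
$\sum_U\norm{\chi_U}_2^2$ by at most $j/(j-1)$. Starting from singletons and
using $\prod_{l\ge1}(1-2^{-l})^{-1}<4$, we obtain
\begin{equation}\label{eq:jayram}
h^2(P_\emptyset,P_{\mathrm{all}})\le4\sum_ih^2(P_\emptyset,P_{\{i\}})\le4sJ.
\end{equation}
Under our fixing, the planted law is $P_{\mathrm{all}}$ and the null law is
$\frac12P_\emptyset+\frac1{2s}\sum_iP_{\{i\}}$. By Lemma~\ref{lem:hell} and
the triangle inequality through $P_\emptyset$, their distance is at most
$\sqrt{8sJ}+\sqrt{J/2}\le4\sqrt{sJ}$. Now average over the other owners and
over $\omega$. Convexity of $\TV$, Jensen's inequality and \eqref{eq:info}
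give the bound $4s\sqrt{\rho S/|\Omega|}$.

\textbf{Permutation layers.} Let $P$ be any law on permutations, and let $P_g$
be the law of $f(g)$ under $P$. Put $\psi_g=\sqrt{MP_g}$. By
Lemma~\ref{lem:cll}, $\E_\nu\prod_g\psi_g(f(g))\le1$. Jensen's inequality then
gives
\[
\mathrm{KL}(P\,\|\,\nu)\ge\E_P\log\prod_g\psi_g(f(g))
=\frac12\sum_g\mathrm{KL}(P_g\,\|\,\mathrm{uniform}).
\]
Apply this to the law of $f$ given $\Pi$ and average, to get
$\sum_gI(f(g);\Pi)\le2I(f;\Pi)\le2\rho S$. Since $f(g)$ is uniform,
$I(f(g);\Pi)=\E_{g'}\mathrm{KL}(Q_{(g,g')}\,\|\,Q)$. Pinsker's inequality and
Jensen's inequality give the bound $\sqrt{\rho S/M}$.
\end{proof}

We finish with an induction over the passes, as in~\cite{NW,ACK}. Writing each
distance as the expectation of a function with values in $[0,1]$ makes the
errors add up instead of doubling.

\begin{proof}[Proof of Theorem~\ref{thm:hiding}]
Let $\Pi^j$ be the prefix of the transcript that ends just before $G_j$ is
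read in pass $j$. As $G_\rho$ comes first in the stream, $\Pi^\rho=\Pi$. Let
$\delta_j$ be the total variation distance between the laws of
$(\sigma,\Pi^j)$ under $\Dc_j$ and $\Dc_{j-1}$. We must show that
$\delta_\rho\le R\eta$.

The inputs producing a prefix $\pi$ form a product $\prod_tY_t(\pi)$ over the
layers. Define
\[
\lambda_t(\sigma,\pi)=\frac{\nu_{\omega_t}(Y_t(\pi))}{\nu(Y_t(\pi))},\qquad
F_j(\sigma,\pi)=\Big(1-\prod_{t\in G_j}\lambda_t(\sigma,\pi)\Big)_+,
\]
with $\lambda_t=1$ when the denominator vanishes. On the support of
$\Dc_{j-1}$, the likelihood ratio of $\Dc_j$ to $\Dc_{j-1}$ at $(\sigma,\pi)$
is $\prod_{t\in G_j}\lambda_t$. Hence
\[
\delta_j=\E_{\Dc_{j-1}}F_j(\sigma,\Pi^j).
\]
In particular $\delta_1=0$, because $G_1$ has not been read when $\Pi^1$ ends.

Let $j\ge2$. Between the ends of $\Pi^{j-1}$ and $\Pi^j$, the algorithm reads
$G_{j-1},\dots,G_1$, the fixed rows, and then $G_\rho,\dots,G_{j+1}$. It does
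not read $G_j$, so $F_j(\sigma,\Pi^j)=F_j(\sigma,\Pi^{j-1})$. We also have
$0\le F_j\le1$ and $F_j\le\sum_{t\in G_j}(1-\lambda_t)_+$. Changing the
measure from $\Dc_{j-1}$ to $\Dc_{j-2}$ therefore gives
\[
\delta_j\le\delta_{j-1}+\sum_{t\in G_j}
\E_{\Dc_{j-2}}\big(1-\lambda_t(\sigma,\Pi^{j-1})\big)_+.
\]
Fix $t\in G_j$. Under $\Dc_{j-2}$, the element $\omega_t$ is uniform and
independent of the entire input. Layer $t$ has law $\nu$ and is independent of
the other layers. Conditioned on those layers, the expectation above is the
average over $\omega$ of the distance between the laws of $\Pi^{j-1}$ with
layer $t$ drawn from $\nu$ and from $\nu_\omega$. Since $\Pi^{j-1}$ is a
function of $\Pi$, Lemma~\ref{lem:layer} bounds this by $\eta$. Thus
$\delta_j\le\delta_{j-1}+|G_j|\eta$, and summing over $j$ completes the proof.
\end{proof}

\end{document}
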